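\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\im}{\sqrt{-1}\,}
\newcommand{\dt}{\Delta t}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\tK}{\tilde{\mathbf{K}}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\off}{\operatorname{off}}

\title{Sharp Stability of Operator-theoretic Estimation\\ of Interactions between Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interactions between synchronizing oscillators can be estimated from data by the Koopman generalized multiparameter eigenvalue (KGME) approach of Hashimoto, Ikeda, Nakao, and Kawahara. Their stability theorem controls one step of gradient descent to first order in the perturbation. Its constant grows with the number of oscillators and with the inverse eigenvalue gap, and the latter diverges with the number of harmonics. We prove a non-asymptotic bound for any number of steps, together with a lower bound of the same order. The gap enters only through the ratio of the interaction strength to the gap. For smooth limit-cycle oscillators and sufficiently informative data, we then show that the estimated interaction coefficients are Lipschitz functions of the estimated Koopman matrices. The constant is independent of the numbers of steps, oscillators, and harmonics and of the sampling interval, even though the gap tends to zero. For phase models, this gives a stable and consistent estimate of the phase coupling function.
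\end{abstract}

\section{Introduction}
Rhythmic units such as neurons and circadian clocks synchronize by interacting with each other. When the interactions are weak, phase reduction summarizes them in phase coupling functions \citep{kuramoto84,nakao16}. Since the governing equations are often unknown, these functions have to be estimated from time series, and we need to know how errors in the data affect the estimate.

Many methods first extract phases and then fit a Fourier series \citep{tokuda19,matsuki26}. Recently, \citet{donmez26} proved error bounds for such a fit of the resonant terms. They take noisy phases as given, and their bounds involve the pseudo-inverse of the library matrix. Operator-theoretic methods instead obtain the phase from an eigenfunction of the Koopman operator \citep{mauroy12}. Error bounds for estimated eigenfunctions are available \citep{webber21,kostic23}, but they deteriorate when the eigenvalues are close to each other.

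The closest work to ours is that of \citet{hashimoto22}, who introduced the KGME approach. For $N$ oscillators and $M$ harmonics, it fits one $N\times N$ matrix to each of $M$ estimated eigenfunctions by gradient descent. Their main stability theorem says that one step with learning rate $\eta$ amplifies a small perturbation by at most $1+O(\eta N^2+\eta N\alpha_S)$, where $\alpha_S$ is the inverse of the smallest gap in the estimated spectrum. We know of no later improvement. The theorem leaves two questions open. First, iterating it gives a bound that is exponential in the number $r$ of steps, whereas their experiments use $r=3000$. Second, although $M$ does not appear in the bound, $M$ eigenvalues on the unit circle force $\alpha_S\ge M/(2\pi)$. Neighboring harmonics also make $\alpha_S$ at least of order $1/\dt$, where $\dt$ is the sampling interval. Thus, the theorem does not give stability uniformly in $M$ or $\dt$.

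In this paper, we address both questions for the same loss function and the same iteration. The main observation is that the eigenvector appears on both sides of the fitted equation, so its error cancels except for a part proportional to the interaction. For coupled oscillators, the gap is of order $\dt$, but so is the influence of one oscillator on another, uniformly over the harmonics. Table~\ref{tab:summary} compares the results.

Our contributions are the following.
\begin{itemize}[nosep,leftmargin=*]
\item We bound the sensitivity of the KGME approach after any number of steps and show that the bound is optimal up to a constant factor (Theorems~\ref{thm:upper} and \ref{thm:lower}).
\item For limit-cycle oscillators and sufficiently informative data, we prove that the off-diagonal coefficients are stable uniformly in $r$, $N$, $M$, and $\dt$. The same holds for the diagonal coefficients in phase models, but not in general (Theorem~\ref{thm:uniform} and Proposition~\ref{prop:diag}).
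\item For phase models, we bound the distance from the estimated to the true phase coupling function (Corollary~\ref{cor:gamma}).
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Dependence of the stability bounds on the parameters. Here $\tau\le 2\eta r$ stays bounded under ridge regularization, $g$ measures the interaction, and $\gamma$ is the separation of the selected eigenvalue. The last row is for the setting of Section~\ref{sec:uniform}.}\label{tab:summary}
\medskip
\begin{tabular}{lcccc}
\toprule
 & Steps & Oscillators & Spectrum & Perturbation\\
\midrule
\citet{hashimoto22} & exponential & $N^2$ & $\alpha_S$ & first order\\
Theorem~\ref{thm:upper} (sharp) & $\sqrt\tau$ and $\tau$ & no explicit factor & $g/\gamma$ & any size\\
Theorem~\ref{thm:uniform} & $1$ & $1$ & $1$ & up to $c\dt$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
We write $\|\cdot\|$ for Hilbert space norms and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Inner products are conjugate linear in the first argument.

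\subsection{Interacting oscillators and Koopman operators}
Suppose that $\dot X=F(X)$ has a limit cycle of frequency $\omega>0$ in a domain $\Omega$. We consider the network
\begin{equation}\label{eq:network}
\dot X_i=F(X_i)+\sum_{k=1}^NG_{i,k}(X_i,X_k),\qquad i=1,\ldots,N.
\end{equation}
Let $\tilde\Phi$ and $\Phi$ be the flows of the single oscillator and of the network. We assume that they leave $\Omega$ and $\Omega^N$ forward invariant. The Koopman operators are $\tilde K^tv=v\circ\tilde\Phi(t,\cdot)$ and $K^tv=v\circ\Phi(t,\cdot)$, and we set $\tilde K=\tilde K^{\dt}$ and $K=K^{\dt}$. The $j$th harmonic of the phase is an eigenfunction of $\tilde K$ with eigenvalue $e^{\im j\omega\dt}$.

\subsection{KGME approach}\label{subsec:kgme}
We recall the method of \citet{hashimoto22}. A data set $S$ has a synchronized part $S_1$ and a transient part $S_2$. They determine isometries $Q_{S_1}$ and $Q_{S_2}$ from $\C^n$ $(n\ge2)$ and $\C^m$ into a space of $\C^N$-valued functions, and hence matrices
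\[
\tK=Q_{S_1}^*\tilde KQ_{S_1},\qquad \bK=Q_{S_2}^*KQ_{S_2},\qquad P=Q_{S_2}^*Q_{S_1}.
\]
As in their analysis, a matrix $A=(a_{i,k})\in\C^{N\times N}$ acts on the $N$ components as $A\otimes I$. For each $j=1,\ldots,M$, one selects an eigenpair $(\lambda,u)$ of $\tK$ that approximates the $j$th harmonic and fits $A=A^j$ by minimizing
\begin{equation}\label{eq:loss}
L(A)=\|\bK Pu-\lambda P(A\otimes I)u\|^2+\rho\|A-I\|_F^2 .
\end{equation}
For $i\ne k$, the entry $a_{i,k}$ measures the influence of oscillator $k$ on oscillator $i$. Their theorem concerns $\rho=0$, while their experiments include this penalty with $\rho>0$. We allow any $\rho\ge0$ and normalize $\|u\|=1$. The $M$ problems are independent, so we usually omit $j$. Gradient descent in the real and imaginary parts of $A$ gives
\[
A_0=I,\qquad A_{r+1}=A_r-\eta\nabla L(A_r).
\]
A prime marks an object computed from a second data set $S'$.

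Let $\alpha_S$ be the inverse of the smallest distance between two eigenvalues of $\tK$. Theorem~5 of \citet{hashimoto22} assumes that $\|A\|\le D_A$, that the eigenvector matrices $U$ satisfy $\|U\|\le D_U$ and $\|U^{-1}\|\le D_W$, and that
\begin{equation}\label{eq:oldhyp}
\|Q_{S_1}-Q_{S_1'}\|\le\frac{\epsilon}{2\|\tilde K\|},\qquad \|Q_{S_2}-Q_{S_2'}\|\le\frac{\epsilon}{2\|K\|}.
\end{equation}
It concludes that entries differing by at most $\epsilon$ differ after one step by at most
\begin{equation}\label{eq:old}
\epsilon+2\epsilon\eta ND_U^2\big(1+N+D_UD_WD_A+2(\|K\|+D_A)D_UD_W\alpha_S\big)+O(\epsilon^2).
\end{equation}

\section{Stability analysis for any number of steps}\label{sec:general}
In this section, $\tK$, $\bK$, $P$ and their primed versions are arbitrary matrices with $\|P\|,\|P'\|\le1$. This includes estimates from noisy observations, which need not be compressions of the Koopman operators. The eigenpairs $(\lambda,u)$ and $(\lambda',u')$ are also arbitrary. Let $\delta>0$ and $\Lambda\ge1$ satisfy
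\[
\|\tK-\tK'\|,\ \|P-P'\|,\ \|\bK P-\bK'P'\|\le\delta,\qquad \|\tK\|,\ \|\tK'\|\le\Lambda .
\]
We define the \emph{interaction matrix} and its size by
\[
\bC=\bK P-P\tK,\qquad g=\|\bC\| .
\]
If $Q_{S_1}=Q_{S_2}$, then $\bC$ is the compression of $K-\tilde K$ and vanishes for uncoupled oscillators. In general, it also records the mismatch between the two subspaces. Let $\Pi=I-uu^*$, and let $\gamma\in[0,1]$ satisfy
\begin{equation}\label{eq:sep}
\|\Pi(\tK-\lambda')w\|\ge\gamma\|w\|\qquad\text{for all }w\perp u .
\end{equation}
This is the separation of \citet{stewart73}; it does not require gaps among the other eigenvalues. Finally, let $\sigma\ge0$ satisfy $\|\lambda P(A\otimes I)u\|\ge\sigma\|A\|_F$ for all $A$ and for both data sets. The choice $\sigma=0$ is always allowed. With the convention $1/0=\infty$, we set
\[
\tau=\min\Big\{2\eta r,\ \frac1{\rho+\sigma^2}\Big\},\qquad
\mathcal E=\sqrt\tau\Big(\delta+g\min\Big\{1,\frac{\sqrt\tau\,\delta}{\gamma}\Big\}\Big).
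\]

\begin{theorem}\label{thm:upper}
Assume $2\eta(\Lambda^2+\rho)\le1$. Then, for every $r\ge1$,
\[
\|A_r-A_r'\|_F\le 3\Lambda\sqrt\tau\,\delta+g\min\Big\{2\sqrt\tau,\ \frac{16\Lambda\tau\delta}{\gamma}\Big\}\le16\Lambda\,\mathcal E .
\]
In particular, if $g\sqrt\tau\le\gamma$, then $\|A_r-A_r'\|_F\le19\Lambda\sqrt\tau\,\delta$.
\end{theorem}

The theorem bounds all $N^2$ entries together. It needs neither diagonalizability nor an a priori bound on the iterates. If $\rho+\sigma^2>0$, it is uniform in $r$ and thus also applies to the minimizers. The next theorem shows that the joint dependence on $\tau$, $\delta$, $g$, and $\gamma$ cannot be improved.

\begin{theorem}\label{thm:lower}
Let $\rho=0$, $\Lambda=1$, $0<\eta\le1/2$, and $\delta,g,\gamma\in(0,1]$. Let $r$ and $\sigma$ be such that $\tau\ge2$. Then there are matrices and eigenpairs with $N=2$ that satisfy the above assumptions with these parameters and for which
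\[
|(A_r-A_r')_{1,2}|\ge\mathcal E/9 .
\]
They can be realized as compressions of two operators $\tilde K$, $K$ of norm at most $4$, by isometries satisfying \eqref{eq:oldhyp} with $\epsilon=8\delta$.
\end{theorem}

The operators in Theorem~\ref{thm:lower} are abstract; we do not claim that they come from a flow. All proofs are given in Appendix~\ref{ap:proofs}. Theorem~\ref{thm:upper} starts from the identity
\begin{equation}\label{eq:cancel}
\bK Pu-\lambda P(A\otimes I)u=\bC u-\lambda P((A-I)\otimes I)u .
\end{equation}
Thus, $A_r-I$ is a Landweber iterate \citep{landweber51} whose right-hand side $\bC u$ has norm at most $g$, however inaccurate $u$ is. We combine this with the following lemma. Estimates of this kind are classical in regularization theory \citep{vainikko82,engl96}, and the two powers of $\tau$ correspond to the two terms in the least squares perturbation bound of \citet{wedin73}. We include a proof to obtain explicit constants.

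\begin{lemma}\label{lem:landweber}
Let $h>0$ and $\mu\ge0$, and let $X,X'$ be matrices such that the eigenvalues of $X^*X$ and $X'^*X'$ lie in $[\mu,1/h]$. Put $R_r(X)=h\sum_{l<r}(I-hX^*X)^lX^*$ and $\tau=\min\{hr,1/\mu\}$. Then
\[
\|R_r(X)\|\le\sqrt\tau,\qquad \|R_r(X)-R_r(X')\|\le4\tau\|X-X'\| .
\]
\end{lemma}

\subsection{Comparison to the one-step bound}
The hypotheses behind \eqref{eq:old} control the parameters of Theorem~\ref{thm:upper}. Our argument also gives a one-step bound without any restriction on the learning rate or the starting point.

\begin{proposition}\label{prop:compare}
Assume the hypotheses recalled in Subsection~\ref{subsec:kgme}, with $\|K\|,\|\tilde K\|\ge1$, and let $\lambda$ be an eigenvalue of $\tK$ nearest to $\lambda'$. Then $g\le\|K\|+\|\tilde K\|$, and we can take
\[
\Lambda=\|\tilde K\|,\qquad \delta=(1+\|K\|)\epsilon,\qquad \gamma^{-1}=\max\{1,2D_UD_W\alpha_S\}.
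\]
Moreover, let $\rho=0$ and $\eta>0$. If the entries of $A$ and $A'$ differ by at most $\epsilon$, then after one step they differ by at most
\[
\epsilon+2\eta\Lambda^2\big(N\epsilon+3\delta+(7\|A'-I\|+5g)\,\delta/\gamma\big).
\]
\end{proposition}

Compared with \eqref{eq:old}, this saves a factor $N$ and has no remainder. The inverse gap is multiplied by $\|A'-I\|$ and $g$, which measure the interaction, instead of $\|K\|+D_A$. The factors $\Lambda^2$ and $1+\|K\|$ appear because we allow $|\lambda|>1$ and $P\ne P'$.

\section{Uniform stability for limit-cycle oscillators}\label{sec:uniform}
By Theorem~\ref{thm:lower}, linear algebra alone cannot remove the gap. We now remove it by using the structure of Eq.~\eqref{eq:network}.

\subsection{Problem formulation}
\paragraph{Dynamics and function spaces}
Let $\Omega$ be a bounded connected Lipschitz domain in $\mathbb R^d$, or the circle $\T=\mathbb R/2\pi\mathbb Z$ with $d=1$. Fix an integer $s>d/2$. We assume that $F$ and $G_{i,k}$ are globally defined and have finite $C^s$ norms. For smooth models such as the van der Pol and FitzHugh--Nagumo models, a cutoff outside $\overline\Omega$ achieves this. We also assume that the row and column sums of the matrix $\mathsf K=(\|G_{i,k}\|_{C^s})_{i,k}$ are at most $\kappa\le1$. By a \emph{phase model} we mean the case $\Omega=\T$, $F=\omega$, $G_{i,k}(x,y)=\Gamma_{i,k}(x-y)$.

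Let $\tilde{\mathcal H}$ and $\mathcal G$ be the Sobolev spaces $H^s(\Omega)$ and $H^s(\Omega^N)$ modulo constants, with
\[
\langle f_1,f_2\rangle=\sum_{1\le|\beta|\le s}\int\overline{\partial^\beta f_1}\,\partial^\beta f_2 .
\]
Integrals over $\Omega$ and $\Omega^N$ use the normalized Lebesgue measure. We take $\mathcal G^N$ as the space of vector-valued functions. For $v\in\tilde{\mathcal H}$, define $J(v):\C^N\to\mathcal G$ by $(J(v)z)(x)=\sum_kz_kv(x_k)$. Then $J(v)^*J(w)=\langle v,w\rangle I$.

\paragraph{Loss function}
The KGME approach identifies a scalar function $v$ with $[v(x_1),\ldots,v(x_N)]$. We now write out this identification. Let $Q_{S_1}:\C^n\to\tilde{\mathcal H}$ and $Q_{S_2}:\C^m\to\mathcal G$ be isometries, the latter being used for every component. Define $\tK$ and $\bK$ as before, and put
\[
\bJ(w)=Q_{S_2}^*J(Q_{S_1}w),\qquad \bY(w)=\bK\bJ(w)\qquad(w\in\C^n).
\]
The loss \eqref{eq:loss} becomes
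\begin{equation}\label{eq:loss2}
L(A)=\|\bY(u)-\lambda\bJ(u)A^{\mathsf T}\|_F^2+\rho\|A-I\|_F^2,\qquad\|u\|=1 .
\end{equation}
It depends on the data only through the triple $S=(\tK,\bJ,\bY)$. To include noise, we allow any matrix $\tK$ and any linear maps $\bJ,\bY:\C^n\to\C^{m\times N}$, and we set
\[
\delta(S,S')=\max\Big\{\|\tK-\tK'\|,\ \max_{\|w\|=1}\|\bJ(w)-\bJ'(w)\|,\ \max_{\|w\|=1}\|\bY(w)-\bY'(w)\|\Big\}.
\]
As in Proposition~\ref{prop:compare}, condition \eqref{eq:oldhyp} with $\|K\|,\|\tilde K\|\ge1$ implies $\delta(S,S')\le(1+\|K\|)\epsilon$.

\paragraph{Informative data}
We call a triple $S_\star=(\tK_\star,\bJ_\star,\bY_\star)$ \emph{ideal} if it is obtained as above from isometries with the following properties.
\begin{enumerate}[label=(I\arabic*),nosep]
\item The range $V$ of $Q_{S_1}$ is invariant under $\tilde K^*$ and orthogonal to all functions that are constant on the limit cycle. The eigenvalues of $\tK_\star$ are simple and at least $\omega\dt/2$ apart.
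\item The range of $Q_{S_2}$ contains the range of $J(v)$ for every $v\in V$.
\end{enumerate}
Condition (I1) describes noise-free observation of a trajectory $y(t)$ on the cycle. It holds if $V$ is spanned by the Riesz representers of either of the following families of functionals:
\begin{enumerate}[label=(\alph*),nosep]
\item $v\mapsto\int_0^{2\pi/\omega}v(y(t))e^{-\im l\omega t}dt$ for $0<|l|\le M$, where $M\omega\dt\le\pi/2$;
\item $v\mapsto v(y(l\dt))-v(y(0))$ for $1\le l\le n$, where $(n+1)\dt=2\pi/\omega$.
\end{enumerate}
Indeed, both spans are invariant, and the eigenvalues are $e^{\im l\omega\dt}$ for the listed values of $l$. Condition (I2) says that the transient data resolve the harmonics of each oscillator separately. We assume only that the actual data are close to an ideal triple.

\subsection{Stability of the coefficients}
Let $\off(A)$ be the matrix $A$ with its diagonal replaced by zero.

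\begin{theorem}\label{thm:uniform}
There are constants $c,C>0$, depending only on $F$, $\Omega$, and $s$, with the following property. Let $\dt\le c$ and $2\eta(2+\rho)\le1$. Let $S$ and $S'$ be within distance $c\dt$ of an ideal triple $S_\star$. Fix any eigenvalue $\lambda_\star$ of $\tK_\star$, and let $\lambda$ and $\lambda'$ be the eigenvalues of $\tK$ and $\tK'$ nearest to it. Then, for every $r\ge0$,
\[
\|\off(A_r-A_r')\|\le C\,\delta(S,S'),\qquad \|A_r-A_r'\|\le C\,\delta(S,S')/\dt .
\]
For a phase model with $V$ as in \textup{(a)}, we also have $\|A_r-A_r'\|\le C\,\delta(S,S')$.
\end{theorem}

The constants do not depend on $r$, $N$, $M$, $\dt$, or the selected harmonic. In cases (a) and (b), $M$ can be of order $1/\dt$, and $\alpha_S$ in \eqref{eq:old} is of order $1/\dt$. The following lemma supplies the factor $\dt$ that compensates for the small gap. It also explains the radius $c\dt$: the off-diagonal coefficients to be estimated are themselves $O(\dt)$.

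\begin{lemma}\label{lem:flow}
Let $T(v,w)=J(v)^*KJ(w)\in\C^{N\times N}$. There are $c,C>0$, depending only on $F$, $d$, and $s$, such that for $\dt\le c$ and $v,w\in\tilde{\mathcal H}$,
\[
\|KJ(w)\|\le C\|w\|,\qquad\|\off T(v,w)\|\le C\kappa\dt\,\|v\|\|w\| .
\]
Moreover, $\sum_{k\ne i}\|\partial_{x_k}\Phi_i(\dt,\cdot)\|_\infty\le C\kappa\dt$ for every $i$.
\end{lemma}

Outside phase models, the restriction to off-diagonal entries in Theorem~\ref{thm:uniform} is necessary.

\begin{proposition}\label{prop:diag}
Let $\Omega=\T$, $s=1$, $N=2$, $F=1$, $G_{1,2}(x,y)=(\cos x-\cos y+\sin(y-x))/3$, and $G_{i,k}=0$ otherwise. Let $\rho=0$ and $0<\eta\le1/4$. For every $j\ge1$ and all sufficiently small $\dt$, there are an ideal triple $S$ and triples $S'\neq S$ arbitrarily close to it such that, for the $j$th harmonic,
\[
\lim_{r\to\infty}|(A_r-A_r')_{1,1}|\ge\frac j3\,\delta(S,S').
\]
\end{proposition}

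\subsection{Estimation of the phase coupling function}
Consider a phase model. Put $\Gamma_i(\theta)=\sum_k\Gamma_{i,k}(\theta_i-\theta_k)$ and $\Gamma_i^\circ=\Gamma_i-\int\Gamma_i$; the subtracted constant is a frequency shift. Let $a^j_{i,k}$ be the entries of $A_r$ for $\lambda_\star=e^{\im j\omega\dt}$, and define
\begin{equation}\label{eq:readout}
\hat\Gamma_i(\theta)=\frac1{\dt}\sum_{j=1}^M\frac2j\operatorname{Im}\sum_{k\ne i}a^j_{i,k}e^{\im j(\theta_k-\theta_i)} .
\end{equation}
\citet{hashimoto22} combine the fitted matrices differently, with the common weight $2/(M(M+1))$. We use $2/j$ because the minimizer of the $j$th loss approximates $\im j\dt$ times a Fourier coefficient of $\Gamma_i$.

\begin{corollary}\label{cor:gamma}
In Theorem~\ref{thm:uniform}, consider a phase model with $V$ as in \textup{(a)} and $\rho=0$. Then, for every $i$ and $r$,
\begin{align*}
\|\hat\Gamma_i-\hat\Gamma_i'\|_{L^2(\T^N)}&\le C\,\frac{\delta(S,S')}{\dt},\\
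\|\hat\Gamma_i-\Gamma_i^\circ\|_{L^2(\T^N)}&\le C\,\frac{\delta(S,S_\star)}{\dt}+C\kappa\Big(\sqrt{\kappa\dt}+\frac1M+(1-2\eta)^r\Big),
\end{align*}
where $\hat\Gamma_i'$ is computed from $S'$ and $C$ depends only on $\omega$ and $s$.
\end{corollary}

\section{Conclusion}
We determined, up to a constant factor, the worst-case sensitivity of the KGME approach after any number of gradient steps. For limit-cycle oscillators, we showed that the small eigenvalue gap does not harm the interaction coefficients, and for phase models we obtained a consistent estimate of the phase coupling function.

These results have the following limits. As in \citet{hashimoto22}, perturbations are measured on the estimated operators and not on the raw samples. Theorem~\ref{thm:uniform} requires data close to an ideal triple, which a single short transient need not provide. Its constant is uniform in $N$ for fixed $s$, whereas $\mathcal G$ has a reproducing kernel only for $s>Nd/2$. The last two restrictions do not apply to Theorem~\ref{thm:upper}. Bounding $\delta(S,S_\star)$ for concrete sampling schemes remains open.

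\appendix
\section{Proofs}\label{ap:proofs}
Outside Lemma~\ref{lem:landweber}, we write $h=2\eta$. Multiplying $u'$ by a number of modulus one does not change the loss. We may therefore assume $u^*u'\ge0$, which gives
\begin{equation}\label{eq:phase}
\|u-u'\|^2=2(1-u^*u')\le2(1-(u^*u')^2)=2\operatorname{dist}(u',\C u)^2 .
\end{equation}

\subsection{Proofs for Section~\ref{sec:general}}

\begin{proof}[Proof of Lemma~\ref{lem:landweber}]
Each nonzero singular value $x$ of $X$ gives the singular value
\[
\frac{1-(1-hx^2)^r}{x}\le\min\{hrx,1/x\}\le\sqrt\tau
\]
of $R_r(X)$. This proves the first bound.

Put $R_l=R_l(X)$, $D_l=R_l(X')-R_l$, $E=X'-X$, and $B=I-hX'^*X'$. We have $R_{l+1}=R_l+hX^*(I-XR_l)$, and $I-XR_l=(I-hXX^*)^l$ is a contraction. Subtracting the two recursions gives
\[
D_{l+1}=BD_l+hE^*(I-XR_l)-hX'^*ER_l,\qquad D_0=0 .
\]
Since $\|R_l\|\le\sqrt\tau$ for $l\le r$,
\[
\|D_r\|\le\|E\|\Big(h\sum_{l<r}\|B^l\|+\sqrt\tau\,h\sum_{l<r}\|B^lX'^*\|\Big).
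\]
The first term in the parentheses is at most $h\sum_{l<r}(1-h\mu)^l\le\tau$. Let $q=\sqrt{1-h\mu}$. Since $z(1-z)^l\le1/(l+1)$ on $[0,1]$, we have $\|B^lX'^*\|\le q^l/\sqrt{h(l+1)}$. The sums $\Sigma_l=1+q+\cdots+q^l$ satisfy $\Sigma_l\le l+1$. They also satisfy $h\Sigma_{r-1}\le2\tau$, because $1-q\ge h\mu/2$. Hence, with $\Sigma_{-1}=0$,
\[
h\sum_{l<r}\|B^lX'^*\|\le\sqrt h\sum_{l<r}\frac{\Sigma_l-\Sigma_{l-1}}{\sqrt{\Sigma_l}}\le2\sqrt{h\Sigma_{r-1}}\le2\sqrt{2\tau}.
\]
The second bound follows from $1+2\sqrt2<4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Define a linear map $X$ on $(\C^{N\times N},\|\cdot\|_F)$ by
\[
XZ=\lambda P(Z\otimes I)u=P(Z\otimes I)\tK u .
\]
Then $\|XZ\|\le\Lambda\|Z\|\le\Lambda\|Z\|_F$. Put $\hat XZ=(XZ,\sqrt\rho Z)$. By Eq.~\eqref{eq:cancel}, $L(I+Z)=\|\hat XZ-(\bC u,0)\|^2$. Therefore,
\[
A_r-I=R\,\bC u,\qquad\text{where}\quad Ry=R_r(\hat X)(y,0)=h\sum_{l<r}(I-h\hat X^*\hat X)^lX^*y .
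\]
This formula and Lemma~\ref{lem:landweber} with $\mu=\rho+\sigma^2$ give
\begin{equation}\label{eq:R}
\|R\|,\|R'\|\le\min\{\sqrt\tau,\Lambda\tau\},\qquad\|R-R'\|\le4\tau\|X-X'\| .
\end{equation}
We split the difference as
\[
A_r'-A_r=R'(\bC'-\bC)u'+(R'\bC u'-R\,\bC u).
\]
Since $\|\bC-\bC'\|\le2\delta+\Lambda\delta\le3\Lambda\delta$, the first term has norm at most $3\Lambda\sqrt\tau\delta$. The second has norm at most $2\sqrt\tau g$.

For the other bound on the second term, let $\gamma>0$. Since $\Pi(\tK-\lambda')u=0$, we have $\Pi(\tK-\lambda')\Pi u'=\Pi(\tK-\tK')u'$. Thus, Eqs.~\eqref{eq:sep} and \eqref{eq:phase} give
\begin{equation}\label{eq:uX}
\|u-u'\|\le\frac{\sqrt2\,\delta}\gamma,\qquad
\|(X-X')Z\|\le(\Lambda\delta+\delta+\Lambda\|u-u'\|)\|Z\|\le\xi\|Z\|,
\end{equation}
where $\xi=(2+\sqrt2)\Lambda\delta/\gamma$. By Eq.~\eqref{eq:R},
\[
\|R'\bC u'-R\,\bC u\|_F\le\Lambda\tau g\|u-u'\|+4\tau\xi g\le(8+5\sqrt2)\frac{\Lambda\tau g\delta}\gamma\le\frac{16\Lambda\tau g\delta}\gamma .\qedhere
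\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $f_{i,k}$ $(i\le2,\ k\le3)$ be the standard basis of $\C^2\otimes\C^3$. Put $x=\tau^{-1/2}$, $\phi=\min\{1,\delta/(2\gamma x)\}$, $P=P'=I$, and
\begin{align*}
u&=\sqrt{1-x^2}f_{1,1}+xf_{2,2},& u'&=\sqrt{1-x^2}f_{1,1}+x(\cos\phi\,f_{2,2}+\sin\phi\,f_{2,3}),\\
\tK&=(1-\gamma)I+\gamma uu^*,& \tK'&=(1-\gamma)I+\gamma u'u'^*,\\
\bK&=\tK+gf_{1,3}f_{1,1}^*,& \bK'&=\tK'+(gf_{1,3}+\tfrac\delta2f_{1,2})f_{1,1}^* .
\end{align*}
Then $\lambda=\lambda'=1$, $\|\tK\|=\|\tK'\|=1$, $\|\bC\|=g$, and Eq.~\eqref{eq:sep} holds. In addition, $\|\tK-\tK'\|\le\gamma x\phi\le\delta/2$ and $\|\bK-\bK'\|\le\delta$.

Each of $X$ and $X'$ maps the four matrix units $E_{i,k}$ to orthogonal vectors, of length $\sqrt{1-x^2}$ for $k=1$ and $x$ for $k=2$. As $\tau\ge2$, the smallest singular value is $x$, and $x\ge\sigma$. Orthogonality also gives
\[
(A_r)_{1,2}=\frac{1-(1-hx^2)^r}{x^2}\langle XE_{1,2},\bC u\rangle=0,
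\]
and in the same way
\[
(A_r')_{1,2}=\frac{1-(1-hx^2)^r}{x}\sqrt{1-x^2}\,\Big(g\sin\phi+\frac\delta2\cos\phi\Big).
\]
We have $hrx^2\ge1$, $\sin\phi\ge\phi\sin1$, $\cos\phi\ge\cos1$, and $\phi\ge\frac12\min\{1,\sqrt\tau\delta/\gamma\}$. Hence,
\[
(A_r')_{1,2}\ge\frac{(1-e^{-1})\cos1}{2\sqrt2}\,\mathcal E\ge\frac{\mathcal E}9 .
\]

For the last assertion, choose $\psi\in(0,\pi/4]$ with $\sin2\psi=\delta$. Use $Qw=(w,0)$ for both parts of $S$ and $Q'w=(w\cos\psi,w\sin\psi)$ for both parts of $S'$. For $(B,B')=(\tK,\tK')$ or $(\bK,\bK')$, the operator
\[
\begin{pmatrix}B&2(B'-B)/\delta\\0&B\end{pmatrix}
\]
has norm at most $4$, and its compressions by $Q$ and $Q'$ are $B$ and $B'$. Finally, $\|Q-Q'\|\le\psi\le\delta=\epsilon/8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
By Eq.~\eqref{eq:oldhyp}, each of $\|\tK-\tK'\|$, $\|\bK-\bK'\|$, and $\|P-P'\|$ is at most $\epsilon$. This gives the value of $\delta$. The claims on $g$ and $\Lambda$ hold because compression does not increase norms.

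Every eigenvalue $\zeta\ne\lambda$ of $\tK$ satisfies $|\zeta-\lambda'|\ge|\zeta-\lambda|/2\ge1/(2\alpha_S)$. Let $B$ vanish on $u$ and multiply the eigenvector for each $\zeta\neq\lambda$ by $(\zeta-\lambda')^{-1}$. Then $\|B\|\le2D_UD_W\alpha_S$, and $w=\Pi B\Pi(\tK-\lambda')w$ for $w\perp u$. This gives Eq.~\eqref{eq:sep}.

Put $Z=A-I$ and $E=E_{i,k}$. The $(i,k)$ entry of $\frac12\nabla L(A)$ is $\langle XE,XZ-\bC u\rangle$. We have $\|Z-Z'\|\le N\epsilon$. By Eq.~\eqref{eq:uX}, this entry and its primed version differ by at most
\[
\Lambda^2N\epsilon+2\Lambda\xi\|Z'\|+\xi g+\Lambda\big(3\Lambda\delta+\sqrt2g\delta/\gamma\big).
\]
Inserting the value of $\xi$ and using $\Lambda\ge1$ completes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{sec:uniform}}
Below, $C$ and the constants in $O(\cdot)$ depend only on $F$, $\Omega$, and $s$, unless stated otherwise. They do not depend on the small constant $c\le1$. We use Schur's test: if the row and column sums of the absolute values of a matrix are at most $a$ and $b$, then its norm is at most $\sqrt{ab}$. On the circle, we lift the flow to the real line.

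\begin{proof}[Proof of Lemma~\ref{lem:flow}]
For $\cI\subseteq\{1,\ldots,N\}$, let $\mathcal B(\cI)$ be the set of multi-indices of orders $1,\ldots,s$ that involve only the variables $x_k$ with $k\in\cI$. Let $\Psi$ take values in $\mathbb R^d$ or $\mathbb R^{2d}$. By Fa\`a di Bruno's formula, $\partial^\beta(f\circ\Psi)$ is a sum of terms $D^lf(\Psi)[\partial^{\beta_1}\Psi,\ldots,\partial^{\beta_l}\Psi]$ with $\beta_1+\cdots+\beta_l=\beta$ and all $\beta_1,\ldots,\beta_l$ nonzero. The multiplicities are bounded in terms of $s$. Each tuple $(\beta_1,\ldots,\beta_l)$ occurs for only one $\beta$. Hence, for $p=2,\infty$,
\begin{equation}\label{eq:faa}
\sum_{\beta\in\mathcal B(\cI)}\|\partial^\beta(f\circ\Psi)\|_{L^p}\le C\sum_{l=1}^s\|(D^lf)\circ\Psi\|_{L^p}\Big(\sum_{\beta\in\mathcal B(\cI)}\|\partial^\beta\Psi\|_\infty\Big)^l,
\end{equation}
with $C$ independent of $N$ and $\cI$.

Put $\nu_i^{\cI}(t)=\sum_{\beta\in\mathcal B(\cI)}\|\partial^\beta\Phi_i(t,\cdot)\|_\infty$, with suprema over $\mathbb R^{Nd}$. By the variational equations, the vector $\nu^{\cI}(t)$ is finite and continuous in $t$. Also, $\nu^{\cI}(0)=d\mathbf 1_{\cI}$, where $\mathbf 1_{\cI}$ is the indicator vector. Apply Eq.~\eqref{eq:faa} to the integral form of Eq.~\eqref{eq:network}. As long as $\max_i\nu_i^{\cI}\le2d$, we obtain the componentwise inequality
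\begin{equation}\label{eq:gronwall}
\nu^{\cI}(t)\le d\mathbf 1_{\cI}+b\int_0^t(I+\mathsf K)\nu^{\cI}(t')\,dt',
\end{equation}
where $b>0$ depends only on $F$, $d$, and $s$. Since $\mathsf K$ has nonnegative entries, iteration gives
\[
\nu^{\cI}(t)\le d\,e^{bt}e^{bt\mathsf K}\mathbf 1_{\cI}.
\]
The entries on the right are at most $de^{2bt}<2d$ for $t\le1/(8bd)$. By continuity, the estimate holds on this whole interval. Take $\dt\le1/(8bd)$, and evaluate $\Phi$ and $\nu$ at $t=\dt$ from now on. The bounds on the row and column sums of $\mathsf K$ give
\begin{equation}\label{eq:nu}
\nu_i^{\cI}\le2d,\qquad\sum_i\nu_i^{\cI}\le2d|\cI|,\qquad
\sum_{k:\,k\ne i}\nu_i^{\{k\}},\ \sum_{i:\,i\ne k}\nu_i^{\{k\}}\le de^{b\dt}(e^{b\kappa\dt}-1)\le C\kappa\dt .
\end{equation}
This proves the last assertion of the lemma.

The integral term in Eq.~\eqref{eq:gronwall} also bounds the change of the Jacobian, so $\|\partial_{x_i}\Phi_i-I\|\le4bd\dt\le1/2$. With the other variables fixed, $x_i\mapsto\Phi_i(x)$ is therefore injective and has Jacobian determinant at least $2^{-d}$. Since $\Phi_i(\Omega^N)\subseteq\Omega$, a change of variables gives $\|f\circ\Phi_i\|_{L^2(\Omega^N)}\le2^{d/2}\|f\|_{L^2(\Omega)}$. Put $m_{i,\beta}=\|\partial^\beta(w\circ\Phi_i)\|_{L^2}$. By Eq.~\eqref{eq:faa}, first for smooth $w$ and then by density,
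\[
\sum_{\beta\in\mathcal B(\cI)}m_{i,\beta}\le C\nu_i^{\cI}\|w\| .
\]
Taking $\cI=\{1,\ldots,N\}$ gives $\sum_\beta m_{i,\beta}\le C\|w\|$. Each $\beta$ lies in some $\mathcal B(\cI)$ with $|\cI|\le s$, so Eq.~\eqref{eq:nu} also gives $\sum_im_{i,\beta}\le C\|w\|$. By Schur's test,
\[
\|KJ(w)z\|^2\le\sum_\beta\Big(\sum_im_{i,\beta}|z_i|\Big)^2\le C\|w\|^2\|z\|^2 .
\]
Finally, the function $v(x_k)$ has nonzero derivatives only for $\beta\in\mathcal B(\{k\})$. Hence, $|T(v,w)_{k,i}|\le C\nu_i^{\{k\}}\|v\|\|w\|$. Equation~\eqref{eq:nu} and Schur's test give the bound on $\off T(v,w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Write $\delta=\delta(S,S')$ and $\delta_0=c\dt$. Let $Q:\C^n\to V$ be the isometry of the ideal triple.

\emph{Step 1: the matrix $\tK_\star$ has well-conditioned eigenvectors.}
By the chain rule and a change of variables, $\chi=\sup_{0\le t\le2\pi/\omega}\|\tilde K^t\|$ is finite. It depends only on $F$, $\Omega$, and $s$. Let $\mathcal N\subseteq\tilde{\mathcal H}$ consist of the functions that are constant on the cycle. This subspace is invariant under $\tilde K^t$ and contains the range of $\tilde K^{2\pi/\omega}-I$. Thus, $(\tilde K^t)^*$ acts on $\mathcal N^\perp$ as a periodic group bounded by $\chi$. By (I1), $\tK_\star^*$ represents the restriction of $\tilde K^*$ to $V\subseteq\mathcal N^\perp$. Hence, $\|\tK_\star^l\|\le\chi$ for all $l\in\mathbb Z$.

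We now use the averaging argument of \citet{nagy47}. Any limit point $B$ of $k^{-1}\sum_{l<k}(\tK_\star^l)^*\tK_\star^l$ as $k\to\infty$ satisfies $\chi^{-2}I\le B\le\chi^2I$ and $\tK_\star^*B\tK_\star=B$. So $B^{1/2}\tK_\star B^{-1/2}$ is unitary. It follows that $|\lambda_\star|=1$ and that $\tK_\star$ has an eigenvector matrix of condition number at most $\chi^2$. Let $u_\star$ and $w_\star$ be unit right and left eigenvectors for $\lambda_\star$, and let $\varsigma$ denote the second smallest singular value. Then
\[
|w_\star^*u_\star|\ge\chi^{-2},\qquad\varsigma(\tK_\star-\lambda_\star)\ge\frac{\omega\dt}{2\chi^2}.
\]

\emph{Step 2: perturbation of the eigenpair.}
By the theorem of \citet{bauer60}, every matrix within distance $\delta_0$ of $\tK_\star$ has its spectrum in the discs of radius $\chi^2\delta_0$ around the eigenvalues of $\tK_\star$. For small $c$, the discs are disjoint, and by continuity each contains exactly one eigenvalue. Thus, $|\lambda-\lambda_\star|,|\lambda'-\lambda_\star|\le\chi^2\delta_0$. If $w$ is a unit left eigenvector of $\tK$ for $\lambda$, we get
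\begin{equation}\label{eq:residual}
\|(\tK_\star-\lambda_\star)u\|,\ \|(\tK_\star-\lambda_\star)u'\|,\ \|(\tK_\star-\lambda_\star)^*w\|\le2\chi^2\delta_0 .
\end{equation}
A square matrix $B$ with a null vector $z\neq0$ satisfies $\varsigma(B)\operatorname{dist}(x,\C z)\le\|Bx\|$ for all $x$. Hence, $u'$ and $w$ are within $O(c)$ of $\C u_\star$ and $\C w_\star$, and $|w^*u'|\ge\chi^{-2}/2$ for small $c$. The identity $(\lambda'-\lambda)w^*u'=w^*(\tK'-\tK)u'$ now gives $|\lambda-\lambda'|\le2\chi^2\delta$. Consequently, $\|(\tK-\lambda)u'\|\le3\chi^2\delta$. Singular values are $1$-Lipschitz, so $\varsigma(\tK-\lambda)\ge\omega\dt/(4\chi^2)$ for small $c$. With Eq.~\eqref{eq:phase}, we conclude that
\begin{equation}\label{eq:pair}
|\lambda-\lambda'|\le C\delta,\qquad\|u-u'\|\le C\delta/\dt .
\end{equation}

\emph{Step 3: reduction to the ideal operator.}
Put
\[
Z_r=(A_r-I)^{\mathsf T},\qquad\bG=|\lambda|^2\bJ(u)^*\bJ(u),\qquad\bH=\bar\lambda\,\bJ(u)^*\bY(u).
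\]
The gradient of \eqref{eq:loss2} with respect to $Z=(A-I)^{\mathsf T}$ is $2((\bG+\rho I)Z+\bG-\bH)$. Therefore,
\begin{equation}\label{eq:iterate}
Z_r=p(\bG)(\bH-\bG),\qquad p(x)=h\sum_{l<r}(1-h(x+\rho))^l .
\end{equation}
By (I2), $\bJ_\star(a)^*\bJ_\star(b)=(a^*b)I$ and $\bJ_\star(a)^*\bY_\star(b)=T(Qa,Qb)$ for $a,b\in\C^n$. By (I2) and Lemma~\ref{lem:flow}, $\|\bY_\star(b)\|\le C\|b\|$. Thus, the sesquilinear maps
\[
E_1(a,b)=|\lambda|^2\bJ(a)^*\bJ(b)-(a^*b)I,\qquad
E_2(a,b)=\bar\lambda\,\bJ(a)^*\bY(b)-\bar\lambda_\star T(Qa,Qb)
\]
have norm $O(\delta_0)$. By Eq.~\eqref{eq:pair}, they differ from their primed versions by $O(\delta)$, and for $l=1,2$,
\[
\|E_l(u,u)-E_l'(u',u')\|\le C\delta+C\delta_0\|u-u'\|\le C\delta .
\]
Setting $D=T(Qu,Qu)-T(Qu',Qu')$, we obtain, in operator norm,
\[
\bG,\bG'=I+O(\delta_0),\qquad\bG-\bG'=O(\delta),\qquad\bH'=O(1),\qquad\bH-\bH'=\bar\lambda_\star D+O(\delta).
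\]
Lemma~\ref{lem:flow} and Eq.~\eqref{eq:pair} give
\begin{equation}\label{eq:D}
\|D\|\le C\delta/\dt,\qquad\|\off D\|\le C\kappa\dt\,\|u-u'\|\le C\delta .
\end{equation}
For small $c$, the spectra of $\bG$ and $\bG'$ lie in $[1/2,2]$. On Hermitian matrices with spectrum in this interval, $p$ is bounded by $2$. By telescoping, it is Lipschitz with constant $h^2\sum_{l\ge1}l(1-h/2)^{l-1}=4$. Hence,
\begin{align}
Z_r-Z_r'&=p(\bG)(\bH-\bH'-\bG+\bG')+(p(\bG)-p(\bG'))(\bH'-\bG')\nonumber\\
&=p(1)\bar\lambda_\star D+O(\delta_0\|D\|)+O(\delta)=p(1)\bar\lambda_\star D+O(\delta).\label{eq:reduction}
\end{align}
Here $p(1)$ is a scalar. Since $\|\off B\|\le2\|B\|$ for every $B$, Eqs.~\eqref{eq:D} and \eqref{eq:reduction} prove the first two bounds.

\emph{Step 4: diagonal entries for a phase model.}
Let $e_l$ be $e^{\im l\theta}$ normalized in $\tilde{\mathcal H}$. The $e_l$ with $0<|l|\le M$ form an orthonormal basis of $V$. In this basis, $\tK_\star$ is diagonal with entries $\lambda_l=e^{\im l\omega\dt}$. A common shift of all phases is unitary on $\mathcal G$ and commutes with $K$. Therefore, $T(e_{l'},e_l)=0$ for $l'\ne l$. Since the Fourier basis of $\mathcal G$ is orthogonal,
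\begin{equation}\label{eq:fourier}
T(e_l,e_l)_{k,i}=\int_{\T^N}e^{\im l(\Phi_i(\dt,\theta)-\theta_k)}d\theta .
\end{equation}
Fix $i$, write $b_l=T(e_l,e_l)_{i,i}$, and let $\lambda_\star=\lambda_j$. We have $|\Phi_i(\dt,\theta)-\theta_i|\le(\omega+1)\dt$ and $|l-j|\omega\dt\le\pi$. Thus,
\[
|b_l-b_j|\le|l-j|(\omega+1)\dt\le C|\lambda_l-\lambda_j| .
\]
Let $u_l$ and $u_l'$ be the coordinates of $Qu$ and $Qu'$. Both vectors have norm one, so
\[
D_{i,i}=\sum_l(|u_l|^2-|u_l'|^2)(b_l-b_j).
\]
The Cauchy--Schwarz inequality and Eqs.~\eqref{eq:residual} and \eqref{eq:pair} give
\[
|D_{i,i}|\le C\|u-u'\|\big(\|(\tK_\star-\lambda_j)u\|+\|(\tK_\star-\lambda_j)u'\|\big)\le C\frac{\delta}{\dt}\delta_0\le C\delta .
\]
Together with Eq.~\eqref{eq:D}, this shows $\|D\|\le C\delta$. Equation~\eqref{eq:reduction} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:diag}]
Take an ideal triple $S$ with $V$ as in (a) and $M=j+1$. Use the orthonormal basis $e_l=e^{\im l\theta}/(\im l)$, with eigenvalues $\lambda_l=e^{\im l\dt}$. Define $S'$ by keeping $\bJ$ and $\bY$ and conjugating $\tK$ by the rotation through a small angle $\phi>0$ in the span of $e_j$ and $e_{j+1}$. Then
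\[
\delta(S,S')=|\lambda_{j+1}-\lambda_j|\sin\phi\le\phi\dt .
\]
The eigenvalue remains $\lambda_j$, and its eigenfunction becomes $v_\phi=e_j\cos\phi+e_{j+1}\sin\phi$. Since $\bG'=I$, Eq.~\eqref{eq:iterate} shows that $(A_r')_{1,1}\to\bar\lambda_jT(v_\phi,v_\phi)_{1,1}$. The case $\phi=0$ gives the limit for $S$.

Let $\{l,l'\}=\{j,j+1\}$. We have $e_l(\Phi_1)=e_l(\theta_1)+\dt\,e^{\im l\theta_1}(1+G_{1,2})+O(\dt^2)$, where the constant may depend on $j$. Integration by parts gives
\[
T(e_{l'},e_l)_{1,1}=\im l'\int_{\T^2}e^{-\im l'\theta_1}e_l(\Phi_1)\,d\theta=\frac{\im l'\dt}6+O(\dt^2).
\]
The derivative of $T(v_\phi,v_\phi)_{1,1}$ at $\phi=0$ is the sum of these two entries. Its modulus is $(2j+1)\dt/6+O(\dt^2)$, which exceeds $j\dt/3$ for small $\dt$. The claim follows for all sufficiently small $\phi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gamma}]
For fixed $i$, the functions $e^{\im j(\theta_k-\theta_i)}$ with $j\in\mathbb Z\setminus\{0\}$ and $k\ne i$ are orthonormal in $L^2(\T^N)$. The Euclidean norm of a row is at most the operator norm of the matrix. Thus, Theorem~\ref{thm:uniform} gives
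\[
\|\hat\Gamma_i-\hat\Gamma_i'\|_{L^2}^2=\frac2{\dt^2}\sum_{j=1}^M\frac1{j^2}\sum_{k\ne i}|a^j_{i,k}-(a^j_{i,k})'|^2\le C\frac{\delta(S,S')^2}{\dt^2}.
\]
This proves the first bound and reduces the second to the case $S=S_\star$.

Put $f_i(\theta)=\Phi_i(\dt,\theta)-\theta_i-\omega\dt$, and for a function $f$ write $[f]_{j,k}=\int e^{\im j(\theta_i-\theta_k)}f\,d\theta$. For $S=S_\star$ and $k\ne i$, Eqs.~\eqref{eq:iterate} and \eqref{eq:fourier} give
\[
a^j_{i,k}=(1-(1-h)^r)\,[e^{\im jf_i}]_{j,k}.
\]
Since $\|\Gamma_i^\circ\|_{L^2}\le\kappa$, the prefactor adds at most $\kappa(1-h)^r$ to the error. We may therefore replace it by $1$. Integration by parts gives $[\partial_kf]_{j,k}=\im j[f]_{j,k}$. Applying this to $e^{\im jf_i}$ and to $f_i$, we obtain
\[
\frac{[e^{\im jf_i}]_{j,k}}{\im j}-[f_i]_{j,k}=\frac1{\im j}\big[(e^{\im jf_i}-1)\partial_kf_i\big]_{j,k}.
\]
We have $|f_i|\le\kappa\dt$, and $\sum_{k\ne i}\|\partial_kf_i\|_\infty\le C\kappa\dt$ by Lemma~\ref{lem:flow}. The squared moduli of these differences, summed over $j\ge1$ and $k\ne i$, are therefore at most
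\[
C(\kappa\dt)^2\sum_{j\ge1}\min\{2/j,\kappa\dt\}^2\le C(\kappa\dt)^3 .
\]
Let $\Pi_M$ be the orthogonal projection in $L^2$ onto the span of $e^{\im j(\theta_k-\theta_i)}$ with $0<|j|\le M$ and $k\ne i$. Since $f_i$ is real, Eq.~\eqref{eq:readout} and the last estimate show that
\[
\|\hat\Gamma_i-\Pi_Mf_i/\dt\|_{L^2}\le C\kappa\sqrt{\kappa\dt}.
\]
Next, $f_i=\int_0^{\dt}\Gamma_i(\Phi(t,\cdot))\,dt$, and phase differences change at speed at most $2\kappa$. Hence, $\|f_i/\dt-\Gamma_i\|_\infty\le\kappa^2\dt\le\kappa\sqrt{\kappa\dt}$. Finally, Parseval's identity gives
\[
\|\Pi_M\Gamma_i-\Gamma_i^\circ\|_{L^2}^2\le M^{-2}\sum_{k\ne i}\|\partial\Gamma_{i,k}\|_{L^2}^2\le\kappa^2/M^2 .
\]
Adding the three errors proves the second bound.
\end{proof}

\end{document}
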